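# The Cardinal Capacity of a Sparsely Firing Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the linear threshold functions of $n$ Boolean variables that fire on few inputs, answering a question of Baldi and Vershynin. For fixed $p<1/2$, those that fire on at most a fraction $p$ of the cube form a fraction $\exp(-\frac n2\Phi^{-1}(p)^2+o(n))$ of all threshold functions. Those that fire on at most $s=e^{hn}$ inputs number $(\kappa(h)s)^n e^{o(n)}/\sqrt{n!}$, where $\kappa(h)$ is an explicit Fisher–Rao volume. We also find the leading term of the capacity for every $s\gg n$, and the distribution of the synaptic weights of a typical very sparse neuron. The proofs combine a Kac–Rice count of the hyperplanes spanned by vertices of the cube with an equidistribution estimate for subset sums at exponentially small scales.

## 1. Introduction

The cardinal capacity of a class of functions is the binary logarithm of its size. For a neuron, it is the number of bits that learning must place in the synapses to select one function. This paper determines how that number depends on the firing rate.

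### 1.1. Sparse Neurons

Many sensory neurons respond to only a few percent of stimuli [11]. Baldi and Vershynin [1] proved that sparse targets let a threshold neuron store more random memories. They contrasted this gain with the apparent loss of information in the synapses, since sparse functions are rare. To measure the loss, they asked what fraction of threshold functions is $p$-sparse.

One of their conjectures is that sparsity is about as rare among threshold functions as among all Boolean functions, where it is doubly exponentially rare. We show that it is only exponentially rare, and we find the rate.

### 1.2. Counting Threshold Functions

There are at most $C2^{n^2}/n!$ threshold functions of $n$ variables [5]. Zuev [16], using a theorem of Odlyzko [10], showed that their capacity is $(1+o(1))n^2$. Kahn, Komlós and Szemerédi [9] refined this to $n^2-n\log_2n+O(n)$. See [8, 14] for further work on the total count, and [2] for polynomial threshold functions.

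The classical lower bounds use subspaces spanned by uniformly random vertices. A hyperplane spanned in this way nearly bisects the cube. Sparse functions come from rare tuples of vertices, whose probability can be as small as $e^{-cn^2}$. We have to count these tuples and show that they are nearly in general position. For fixed $p$, applying [9] on a face gives the count within a factor $e^{O(n)}$, which is the size of the effect in question. We know of no sharper earlier result.

Several ideas are borrowed.

- Lemmas 3.4 and 3.5 adapt the broken-circuit description of the regions of an arrangement, which rests on Zaslavsky's formula [15]. The weighted sum over flags is due to Irmatov [8].
- Section 4.1 uses Servedio's critical index [12].
- Stopping at the first scale where a normal vector is atypical, and estimating the atypical vectors by randomizing them, follows Tikhomirov [13].
- Level sets of the entropy play a similar role in the work of Bárány and Pór on $0/1$-polytopes [3].

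## 2. Basic Framework and Notation

### 2.1. Threshold Sets

We identify a threshold function with its *threshold set* $A=\{x\in\{0,1\}^n:\langle w,x\rangle\le b\}$. Let $T(n,s)$ be the number of threshold sets with at most $s$ points, and $T^=(n,s)$ the number with exactly $s$ points. For integers $s\le2^{n-1}$,
$$T(n-1,s)\le T^=(n,s)\le T(n,s).\tag{2.1}$$
Indeed, represent a threshold set on one facet by generic weights. The last weight can then add any desired number of points from the opposite facet.

Chow's theorem [4] says that a threshold set $A$ is determined by $|A|$ and its *Chow vector* $\sum_{x\in A}x$.

We write $x(i)$ for a coordinate of $x$, and $\log$ for the natural logarithm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\eta(u)=\varphi(u/\eta)/\eta$. Positive constants $c,C$ may depend on all fixed parameters. Constants in $O(\sqrt\eta)$ do not depend on $\eta$.

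### 2.2. Product Measures

Let $H(q)=-q\log q-(1-q)\log(1-q)$. For real $\theta$, put
$$q(\theta)=\frac1{1+e^\theta},\qquad \sigma(\theta)^2=q(\theta)(1-q(\theta)).$$
For $\theta\in\mathbb R^n$, let $\mu_\theta$ be the product measure with means $q_i=q(\theta_i)$ and variances $\sigma_i^2$. Thus
$$\mu_\theta(x)=e^{-\langle\theta,x\rangle-\Lambda(\theta)},\qquad\Lambda(\theta)=\sum_i\log(1+e^{-\theta_i}).$$
Its entropy is $\mathcal H(\theta)=\sum_iH(q_i)=\Lambda(\theta)+\langle\theta,q\rangle$. For every $w\in\mathbb R^n$,
$$\big|\mathbb E_{\mu_\theta}e^{\mathrm i\xi\langle w,x\rangle}\big|\le\exp\Big(-2\sum_i\sigma_i^2\sin^2(\xi w_i/2)\Big).\tag{2.2}$$

## 3. The Number of Sparse Threshold Functions

**Question 3.1** ([1]). How many threshold functions are sparse?

**Theorem 3.2 (Fixed firing rate).** *Fix $p\in(0,1/2)$ and define $t$ by $\Phi(-t)=p$. Then*
$$T(n,p2^n)=\frac{2^{n^2}}{n!}\exp\Big(-\frac{t^2n}2+o(n)\Big).$$

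Letting $p\uparrow1/2$ shows that the total count is $2^{n^2}e^{o(n)}/n!$. So the last factor is the fraction of threshold functions that are sparse. For example, a firing rate of at most $5\%$ costs about $1.95$ bits per synapse, out of roughly $n$.

**Theorem 3.3 (Exponentially small firing rate).** *Fix $h\in(0,\log2)$ and let $\log s=hn+o(n)$. Then*
$$T(n,s)=\frac{(\kappa(h)\,s)^n}{\sqrt{n!}}\,e^{o(n)},\qquad\kappa(h)=\min_{\beta\in\mathbb R}\int_0^1\frac{e^{\beta(h-H(q))}}{\sqrt{q(1-q)}}\,dq.$$

Three comments help to interpret this result.

1. A face with $s$ vertices carries at most about $s^n/n!$ threshold functions, as does any fixed set of $s$ points in $\mathbb R^n$. Theorem 3.3 gives a count larger by $n^{n/2}e^{O(n)}$.
2. The form $dq/\sqrt{q(1-q)}=\sigma(\theta)|d\theta|$ is the Fisher–Rao length of the Bernoulli family. So $\kappa(h)^n$ is, to exponential order, the volume of the product measures of entropy about $\log s$. The maximum $\kappa=\pi$ occurs at $h=2\log2-1$.
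3. By (2.1), both formulas hold for $T^=$ with $O(n)$ in place of $o(n)$.

Two lemmas reduce the problem to counting tuples of vertices. They are proved in Appendix A.

**Lemma 3.4 (From functions to tuples).** *Fix $p<1/2$. To each threshold set $A$ with $|A|\le p2^n$ one can assign affinely independent vertices $x_1,\dots,x_n$ so that:*

1. *each unordered set $\{x_1,\dots,x_n\}$ is assigned to $n^{O(1)}$ sets $A$;*
2. *there are linearly independent affine functions $\ell_0,\dots,\ell_n$, with $\ell_j$ vanishing at $x_1,\dots,x_j$ and $\ell_n$ positive at the center of the cube, such that for all small $\delta>0$,*
$$A=\{\ell_n+\delta\ell_{n-1}+\dots+\delta^n\ell_0<0\}.$$

**Lemma 3.5 (From tuples to functions).** *Let $\mathcal B$ be a family of ordered $n$-tuples of vertices. Suppose each spans a hyperplane that has at most $s$ vertices in one of its closed half-spaces. Let $F_j$ be the set of vertices in the affine hull of the first $j$ members of a tuple. Then*
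$$T(n,s)\ge\sum_{\mathcal B}\ \prod_{j=1}^n\frac1{|F_j|}.$$

## 4. Upper Bounds

We count tuples by integrating over hyperplanes that pass near them. A regularization makes nearly singular tuples harmless.

**Lemma 4.1.** *Fix a small $\eta>0$, and let $k,d\le n+1$ both be $n-o(n)$. For $v\in\mathbb R^d$ and a vertex $x$, let $\ell_v(x)=\langle v,y_x\rangle-g_x$, where $y_x\in\mathbb R^d$ and $g_x\in\mathbb R$. Let $S_v$ be positive definite matrices, continuous in $v$. Suppose a measurable set $\Omega\subset\mathbb R^d$ and a family $\mathcal B$ of ordered $k$-tuples satisfy the following.*

1. *Each tuple has a $v_0$ with $|\ell_{v_0}(x_i)|\le2n^{-2}$ for all $i$. For every centered Gaussian $\Delta$ with covariance at most $(\eta/n)S_{v_0}^{-1}$, the point $v=v_0+\Delta$ satisfies $v\in\Omega$ and $S_{v_0}\preceq2S_v$ with probability at least $1/2$.*
2. *For $v\in\Omega$, the weights $a_x=\varphi_\eta(\ell_v(x))$ satisfy $\sum_xa_x\le D$ and $\sum_xa_x\,y_x^{\mathsf T}S_v^{-1}y_x\le Dd$.*

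*Then*
$$|\mathcal B|\le e^{O(\sqrt\eta)n}D^k\sqrt{n!}\int_\Omega\sqrt{\det S_v}\,dv.$$

*Proof.* Let $X$ have rows $y_{x_i}$. Take $\Delta$ with covariance $\eta^2(X^{\mathsf T}X+\eta nS_{v_0})^{-1}$. With probability $1-o(1)$ we have $\|X\Delta\|\le n$, and then $\sum_i\ell_v(x_i)^2=\|X\Delta\|^2+o(1)$. Bounding the density of $\Delta$ gives
$$1\le e^{o(n)}\int_\Omega\det(X^{\mathsf T}X+2\eta nS_v)^{1/2}\prod_ia_{x_i}\,dv.\tag{4.1}$$

Put $\Gamma=\sum_xa_xS_v^{-1/2}y_xy_x^{\mathsf T}S_v^{-1/2}$. By Maclaurin's inequality, the $j$th elementary symmetric function of its eigenvalues is at most $\binom djD^j$. The Cauchy–Binet formula, summed over all $k$-tuples, therefore gives
$$\sum\det(X^{\mathsf T}X+2\eta nS_v)\prod_ia_{x_i}\le D^k\det S_v\sum_j\binom dj\binom kjj!\,(2\eta n)^{d-j}.$$
With $i=d-j$, the last sum is at most
$$(n+1)!\sum_i\frac{(2\eta n(n+1))^i}{i!^2}\le n!\,e^{O(\sqrt\eta)n}.$$
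Now sum (4.1) over $\mathcal B$ and apply Cauchy–Schwarz. ∎

### 4.1. Proof of the Upper Bound in Theorem 3.2

**Step 1. Removing the large weights.** Put $m=\lfloor n^{1/3}\rfloor$ and $k=n-m-1$. Write the function $\ell=\sum_j\delta^j\ell_{n-j}$ of Lemma 3.4 in the variables $2x(i)-1$, and order its weights by decreasing magnitude.

Let $G$ be the shortest initial segment after whose removal the remaining weights, scaled to a unit vector $u$, satisfy $\|u\|_\infty\le1/\log n$. If no segment of length at most $m$ works, call $A$ *irregular* and take $|G|=m$. In either case, rescale so that
$$\ell=\langle u,y\rangle-g(z),\qquad\|u\|=1,$$
where $z$ and $y$ are the sign variables inside and outside $G$.

The affine functions of $z$ form a space of dimension at most $m+1$. So one of $\ell_n,\dots,\ell_{n-m-1}$ depends on $y$, and before rescaling the weights outside $G$ have norm at least of order $\delta^{m+1}$ as $\delta\to0$. Also $\ell(x_i)=O(\delta^{m+2})$ for $i\le k$. Taking $\delta$ small, we get $|\ell(x_i)|\le n^{-2}$ for $i\le k$ after rescaling.

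Round $g$ down to multiples of $n^{-2}$ and clip it to $[-n,n]$. The resulting *profile* $\tilde g$ is determined by the signs of $O(2^mn^3)$ affine functions of at most $m+1$ parameters. Hence there are $e^{o(n)}$ pairs $(G,\tilde g)$, and we may fix one.

**Step 2. Irregular sets.** Here each of the first $m$ weights carries more than a fraction $\log^{-2}n$ of the remaining squared norm. Taking every $\lceil\log^4n\rceil$th weight, we find $n^{1/4}$ weights in $G$, each at least $n^2$ and at least $n^2$ times the next in magnitude.

Given the other variables, at most one assignment of the corresponding signs has $|\tilde g(z)|\le2\sqrt n$. All of $x_1,\dots,x_k$ satisfy this inequality. So there are at most $2^{n^2-kn^{1/4}}$ tuples, which is negligible.

**Step 3. Regular sets.** The Berry–Esseen theorem gives $\mathbb E_z\Phi(\tilde g(z))\le p+o(1)$. The function $\varphi\circ\Phi^{-1}$ is concave, and increasing on $[0,1/2]$. Therefore
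$$\mathbb E_z\varphi(\tilde g(z))\le\varphi(t)+o(1).$$
Apply Lemma 4.1 with $\ell_v=\langle v,y\rangle-\tilde g(z)$, $v_0=u$, $S_v=I$, and
$$\Omega=\{v:\ |\|v\|-1|\le2\sqrt\eta,\ \|v\|_\infty\le2/\log n\}.$$
Condition 1 follows from Markov's inequality and Gaussian tails. Berry–Esseen gives condition 2 with $D=2^n(\varphi(t)+O(\sqrt\eta))$. The volume of $\Omega$ is at most $(2\pi e/n)^{n/2}e^{O(\sqrt\eta)n}$.

We divide by the $k!$ orderings and allow $2^n$ choices for each remaining vertex. This gives
$$T(n,p2^n)\le\frac{2^{n^2}}{n!}\big(\sqrt{2\pi}\,\varphi(t)\big)^ne^{O(\sqrt\eta)n}.$$
Let $\eta\to0$. ∎

### 4.2. Proof of the Upper Bound in Theorem 3.3

Call a family *negligible* if it has $(s/\sqrt n)^ne^{-\omega(n)}$ members. By Chow's theorem, the sets with $|A|<s/n$ are negligible. So are the sets contained in a face of codimension at least $\log^2n$. There are $e^{o(n)}$ faces of smaller codimension, and the argument below applies in each. We may thus assume that $s/n\le|A|\le s$ and that $A$ lies in no facet.

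**Step 1. Normalizing the weights.** Write $\ell_n(x)=\langle\theta,x\rangle-b$. At the cost of a factor $2^n$, complement variables so that $\theta\ge0$. Since $A$ lies in no facet, $\theta_i\le b$ for all $i$. Also $b<\sum_i\theta_i/2$. So we can rescale $(\theta,b)$ to make
$$b=\langle\theta,q\rangle\le n.$$

Under $\mu_\theta$, the variable $Y=\langle\theta,x\rangle-b$ is centered, and $\mu_\theta(x)=e^{-\mathcal H(\theta)-Y}$. We have $|Y|\le nb$ and $\mathbb E|Y|\ge\max_i\theta_iq_i\ge b/n$. Each strict sign of $Y$ therefore has probability at least $1/(2n^2)$.

Take two independent samples. With probability at least $1/(5n^4)$, the first has $Y<0$, the second has $Y>0$, and both vanish wherever $\theta_i>6\log n$. Change the first into the second one coordinate at a time. Every intermediate point has law $\mu_\theta$, so
$$\mu_\theta\{-6\log n\le Y<0\}\ge1/(5n^5).$$
Since $\{Y<0\}\subset A\subset\{Y\le0\}$, it follows that
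$$n^{-12}e^{\mathcal H(\theta)}\le|A|\le e^{\mathcal H(\theta)}.$$

Thus $\mathcal H(\theta)=hn+o(n)$, and the uniform measure on $A$ is at most $n^{12}\mu_\theta$. Let $m$ be its mean. Relative entropy with respect to a product measure is superadditive over coordinates and dominates squared Hellinger distance. Hence
$$m_i\le n^{12}q_i,\qquad\sum_i(\sqrt{m_i}-\sqrt{q_i})^2\le12\log n.\tag{4.2}$$

If $\sum_i\theta_i>20n\log n$, the Chow vector $(c_i)\in\{1,\dots,s\}^n$ satisfies $\prod_i(c_i/s)\le n^{-8n}$. There are at most $n^{-4n}(\sum_{c\le s}\sqrt{s/c})^n\le n^{-4n}(2s)^n$ such vectors. We may therefore assume $\sum_i\theta_i\le20n\log n$.

**Step 2. Perturbing the weights.** We use Lemma 4.1 with $k=n$, $v_0=(\theta,b)$, $y_x=(x,-1)$ and $g_x=0$. Put $\tilde\sigma^2=\sigma^2+n^{-1/2}$, and take the quadratic form
$$S_{v_0}(\Delta,\Delta_b)=\sum_i\tilde\sigma_i^2\Delta_i^2+(\langle q,\Delta\rangle-\Delta_b)^2.$$
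Its determinant is $\prod_i\tilde\sigma_i^2$, and $y_x^{\mathsf T}S_{v_0}^{-1}y_x=1+\sum_i(x(i)-q_i)^2/\tilde\sigma_i^2$.

With probability at least $1/2$, the perturbation has $S_{v_0}(\Delta,\Delta_b)\le5\eta$ and $\|\Delta\|_\infty\le n^{-1/5}$. In each case below, $\Omega$ is the set of all points $v=(\theta',b')$ reachable in this way. Such points satisfy
$$\sigma_i'=(1+o(1))\sigma_i,\qquad\sum_i\frac{(q_i'-q_i)^2}{\sigma_i^2}\le6\eta,\qquad\Lambda(\theta')+b'=\mathcal H(\theta)+O(\sqrt\eta).$$
The first two estimates give $S_{v_0}\preceq2S_v$. The identity $e^u\varphi_\eta(u)=e^{\eta^2/2}\varphi_\eta(u-\eta^2)$ gives
$$\sum_xa_x\le e^{\mathcal H(\theta)+O(\sqrt\eta)}\sup_u\mathbb E_{\mu_{\theta'}}\varphi_\eta(\langle\theta',x\rangle-u).\tag{4.3}$$

Moreover, $a_x\le Cn^{12}s\,\mu_{\theta'}(x)$. The quantity $y_x^{\mathsf T}S_v^{-1}y_x$ is at most $n^2$. By Bernstein's inequality it exceeds $(1+\eta)n$ with $\mu_{\theta'}$-probability at most $e^{-c\sqrt n}$. So any bound $D\ge s$ on (4.3) gives condition 2 with $(1+2\eta)D$.

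**Step 3. Weights far from a lattice.** Put
$$V=\sum_i\sigma_i^2\theta_i^2,\qquad\psi_\theta(\xi)=\sum_i\sigma_i^2\sin^2(\xi\theta_i/2).$$
Call $\theta$ *resonant* if $\psi_\theta(\xi)\le\log^4n$ for some $\xi\in[\log^{-2}n,\log n]$. On this range, $\sqrt{\psi_{\theta'}}=(1+o(1))\sqrt{\psi_\theta}+O(\log n)$.

Suppose $\theta$ is not resonant. Then $V\ge\log^8n$. Coordinates with $\theta_i>10\log n$ contribute $o(1)$ to the sums of second and third moments. So Lyapunov's condition holds, and $\psi_\theta(\xi)\ge cV\xi^2$ for $|\xi|\le\log^{-2}n$. By (2.2) and dominated convergence,
$$\int_{|\xi|\le\log n}\big|\mathbb Ee^{\mathrm i\xi Y}-e^{-V\xi^2/2}\big|\,d\xi=o(V^{-1/2}).$$
The same holds for $\theta'$, whose variance is $(1+o(1))V$. Fourier inversion gives the local limit theorem for both. In particular,
$$s\ge e^{\mathcal H(\theta)}\mathbb E[e^Y;Y<0]\ge(1-o(1))\frac{e^{\mathcal H(\theta)}}{\sqrt{2\pi V}},$$
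and (4.3) allows $D=se^{O(\sqrt\eta)}$.

On $\Omega$ we have $\theta_i'\ge-n^{-1/5}$, $\|\theta'\|_1\le21n\log n$, $\mathcal H(\theta')=hn+o(n)$ and $|b'|\le n^2$. Define the measure $d\gamma=\tilde\sigma(u)e^{-|u|/\log^2n}du$ on $[-n^{-1/5},\infty)$. For the minimizing $\beta$,
$$\int_\Omega\sqrt{\det S_v}\,dv\le e^{o(n)}\Big(\int e^{\beta(h-H(q(u)))}d\gamma(u)\Big)^n=\big(\kappa(h)/2+o(1)\big)^n.\tag{4.4}$$
Apply Lemma 4.1, divide by $n!$, and restore the factor $2^n$. This is the claimed bound, up to $e^{O(\sqrt\eta)n}$.

**Step 4. Resonant weights are negligible.** After doubling the bound $\log^4n$, we may take $\xi$ from a grid of spacing $n^{-3}$, and so fix it. Put $L=(\log n)^{2/3}$. Since $h<\log2$, there is a constant $a>0$ such that at least $2an$ weights exceed $a$.

*Case 1: fewer than $an$ weights exceed $L$.* Then $V\ge cne^{-L}$. Splitting at $2L$ gives $\sum_i\sigma_i^2\theta_i^3\le3LV$. So the Berry–Esseen error is $O(L/\sqrt V)$ for both $\theta$ and $\theta'$. It follows that $s\ge e^{\mathcal H(\theta)-CL}/\sqrt V$, and (4.3) allows $D=sn^{o(1)}$.

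On the other hand, at least half of the coordinates of $\theta'$ satisfy $\sigma_i'\le n^{-1/8}$ or $|\sin(\xi\theta_i'/2)|\le n^{-1/8}$. These values have $\gamma$-measure at most $n^{-1/8+o(1)}$. The integral in Lemma 4.1 is thus at most $n^{-n/20}$, and this case is negligible.

*Case 2: at least $an$ weights exceed $L$.* We count Chow vectors. Let
$$E=\{0\}\cup\{\sqrt{q(u)}:\ u\in(2\pi/\xi)\mathbb Z\cap[0,2\log n]\},$$
so that $|E|\le\log^2n$. We claim that
$$\operatorname{dist}(\sqrt{q_i},E)^2\le C\xi^{-2}\sigma_i^2\sin^2(\xi\theta_i/2)+1/n.$$
Use the element $0\in E$ if $\theta_i>\log n$, or if $\theta_i$ is more than $1$ away from $(2\pi/\xi)\mathbb Z$. Otherwise use the nearest lattice point. This proves the claim.

By (4.2), $\sum_i\operatorname{dist}(\sqrt{m_i},E)^2\le\log^9n$, and at least $an/2$ coordinates have $\sqrt{m_i}\le2e^{-L/2}$. Fix these coordinates and $|A|$, in at most $2^ns$ ways. For one coordinate,
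$$\sum_{j=0}^{|A|}\exp\Big(-\frac{n\operatorname{dist}(\sqrt{j/|A|},E)^2}{\log^9n}\Big)\le\frac{s\log^7n}{\sqrt n}.$$
Restricting to $\sqrt{j/|A|}\le2e^{-L/2}$ improves this by a factor $2e^{-L/2}$. The number of sets is therefore at most
$$C^n\,(s\log^7n/\sqrt n)^n\,e^{-aLn/4}.$$
This is negligible because $L\gg\log\log n$. ∎

## 5. Lower Bounds

We prove both lower bounds together. Set $\lambda=0$ and $s=p2^n$ for Theorem 3.2, and set $\lambda=1$ for Theorem 3.3. Fix a small $\eta>0$ and then a large $R$.

**Step 1. A region of weights.** Fix $w_n=1$ and write
$$v=(w_1,\dots,w_{n-1},b),\qquad\tilde x=(x(1),\dots,x(n-1),-1),$$
$$\ell_v(x)=\langle w,x\rangle-b=\langle v,\tilde x\rangle+x(n).$$
In this section $q_i$ and $\sigma_i$ refer to $\mu=\mu_{\lambda w}$. Put
$$V=\sum_i\sigma_i^2w_i^2,\qquad\tau=\frac{b-\langle w,q\rangle}{\sqrt V},\qquad D(v)=e^{\Lambda(\lambda w)+\lambda b}\frac{\varphi(\tau)}{\sqrt V}.$$
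Define a region $\Omega$ and a number $D$ by $\|w\|_\infty\le R$ and the following conditions.

- For $\lambda=0$, require $(1-\eta)n\le\|w\|^2\le n$ and $-t-2\eta\le\tau\le-t-\eta$. Set $D=2^{n+1}\varphi(t+2\eta)/\sqrt n$.
- For $\lambda=1$, require $|\mathcal H(w)-\log s|\le\sqrt n$, $|\tau|\le C$ and $1-2\eta\le D(v)/s\le1-\eta$. Set $D=(1-2\eta)s$.

In both cases $V\asymp n$ and $D\le D(v)\le CD$ on $\Omega$. For $C$ large, each allowed $w$ has an interval of allowed $b$ of length at least $c$. For large $R$, Cramér's tilting argument gives
$$J:=\int_\Omega\prod_{i<n}\sigma_i\,dv\ \ge\ e^{-\eta n}\cdot\begin{cases}(\pi e/2)^{n/2},&\lambda=0,\\ \kappa(h)^n,&\lambda=1.\end{cases}$$
For $\lambda=0$ the tilted law is a truncated Gaussian. For $\lambda=1$, tilt $\sigma(u)du$ on $[-R,R]$ until $H(q(u))$ has mean $(\log s)/n$, and use the central limit theorem.

Since $\eta$ is arbitrary, both lower bounds will follow from
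$$T(n,s)\ge e^{-o(n)}D^nJ/\sqrt{n!}.\tag{5.1}$$

Put $\Xi=\exp(n^{0.9})$. Call $v$ *generic* if
$$\sum_i\sin^2(\xi w_i/2)\ge n^{0.95}\quad\text{for all }\xi\in[1/R,2\Xi].$$
For generic $v$, (2.2) bounds the characteristic function of $\langle w,x\rangle$ by
$$\exp\big(-c\min(n\xi^2,n^{0.95})\big)\qquad(|\xi|\le2\Xi).\tag{5.2}$$
This holds for any product measure with means in $[c,1-c]$, and remains true if two coordinates are omitted. Define also
$$\rho(v,\delta)=\sup_{\delta\le\omega\le1}\frac{\#\{x:|\ell_v(x)|\le\omega\}}{\omega D},\qquad\delta_*=\frac{\exp(n^{1/4})}D.$$

The next two lemmas are proved in Appendix B.

**Lemma 5.1 (Short spans).** *Let $x_1,\dots,x_j$, with $j\le n^{0.8}$, be independent samples of a product measure with means in $[c,1-c]$. Let $Z$ be the number of vectors $\tilde y$, with $y$ a vertex, in the span of the $\tilde x_i$. Intersect each event below with the event that the $\tilde x_i$ are linearly independent.*

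1. *For $l\ge2$, some such $\tilde y$ has at least $l$ nonzero coefficients with probability at most $e^{o(n)}\min(1-c',C/\sqrt l)^{n/2}$.*
2. *For $r\ge\exp(n^{1/5})$, we have $\mathbb P\{Z\ge r\}\le r^{-c'n}$.*

**Lemma 5.2 (Equidistribution).** *There is a constant $C_0$ with the following property. The points $v$ within distance $1/n$ of $\Omega$ that are not generic, or that have $\rho(v,\delta_*)>C_0$, form a set $\mathcal E$ of volume at most $n^{-cn}$.*

**Step 2. The vertices in a thin slab.** Fix $v\in\Omega\setminus\mathcal E$ and put $\delta_0=n^{-20}$. By (5.2) and Fourier smoothing, the local limit theorem holds on intervals as short as $\delta_0$. It gives
$$\#\{|\ell_v|\le\delta_0\}=(2+o(1))\delta_0D(v),\qquad\#\{\ell_v\le1/n\}\le s.\tag{5.3}$$
Indeed, the second count is $(\Phi(\tau)+o(1))2^n$ if $\lambda=0$, and $(1+o(1))D(v)$ if $\lambda=1$.

Let $\nu$ be the uniform measure on the vertices in the slab $|\ell_v|\le\delta_0$. Then $\nu\le n^C\mu$. We claim that
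$$\mathbb E_\nu|\langle u,\tilde x\rangle|\ge n^{-3}\quad\text{for every unit vector }u.\tag{5.4}$$

Write $\langle u,\tilde x\rangle=U+a\ell_v$, where $U$ is uncorrelated with $\ell_v$ under $\mu$. Then $a=O(n^{-1/2})$. The coefficient of $x(n)$ in $U$ is $-a$. Comparing first the linear coefficients and then the means gives $1=\|u\|\le Cn\|U\|_{L^2(\mu)}$.

For $|\xi|\le(\log n)/\sqrt n$, tilt $\mu$ by $e^{\mathrm i\xi\ell_v}$. The mean of $x(i)$ changes by $\mathrm i\xi w_i\sigma_i^2+O(\xi^2)$, and its variance by $O(|\xi|)$. The first-order change in the mean of $U$ vanishes, so
$$\mathbb E_\mu U^2e^{\mathrm i\xi\ell_v}=(1+o(1))\,\mathbb E_\mu U^2\cdot\mathbb E_\mu e^{\mathrm i\xi\ell_v}.$$
For larger $|\xi|\le2\Xi$, expand $U^2$ and use (5.2). The same local limit theorem thus holds for the measure weighted by $U^2$. Hence $\mathbb E_\nu U^2\ge cn^{-2}$. On the slab, $|a\ell_v|\le\delta_0$ and $|\langle u,\tilde x\rangle|\le\sqrt n$, and (5.4) follows.

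**Step 3. Determinants.** Draw $x_1,\dots,x_n$ independently from $\nu$, and let $X$ have rows $\tilde x_i$. Put $P=\sqrt{n!}\prod_{i<n}\sigma_i$. We claim that
$$\mathbb E|\det X|\ge e^{-o(n)}P,\qquad\mathbb E(\det X)^2\le e^{o(n)}P^2.\tag{5.5}$$

Standardize the first $n-1$ coordinates under $\mu$, which divides the determinant by $\prod_{i<n}\sigma_i$. Consider the distance of a standardized row from a fixed subspace of codimension $j$. If $j\ge\sqrt n$, the Hanson–Wright inequality and $\nu\le n^C\mu$ show that its mean is at least $(1-o(1))\sqrt j$. For every $j\ge1$, its mean is at least $n^{-4}$ by (5.4). Multiplying over the rows proves the first bound.

For the second bound, the expected squared determinant is $n!$ times the determinant of the second moment matrix of a row. That matrix has trace $(1+o(1))n$, again by concentration. The arithmetic–geometric mean inequality completes the proof of (5.5).

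Call a tuple *sound* if $\|X^{-1}\|\le n^6$ and no vertex $y$ has $\tilde y$ equal to a combination of the rows with between $2$ and $n^{0.8}$ nonzero coefficients.

If the first condition fails, some row is within $n^{-5}$ of the span of the others. By (5.4), such tuples contribute at most a fraction $n\cdot n^{-5}\cdot n^3$ of $\mathbb E|\det X|$. By Lemma 5.1, a union bound and $\nu\le n^C\mu$, the nonsingular tuples failing the second condition have probability at most $e^{-cn}$. Cauchy–Schwarz and (5.5) now give
$$\mathbb E[|\det X|;\text{ sound}]\ge e^{-o(n)}P.\tag{5.6}$$

**Step 4. Shrinking the slab.** For a sound tuple $B$ and $u\in[-1,1]^n$, let $v(\delta)$ be the solution of $\ell_v(x_i)=\delta u_i$, $i\le n$. Then $v(0)$ gives the hyperplane spanned by $B$. We have $\|v(\delta)-v(\delta')\|\le n^{6.5}|\delta-\delta'|$, so on the whole cube
$$|\ell_{v(\delta)}-\ell_{v(\delta')}|\le n^7|\delta-\delta'|.\tag{5.7}$$

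Give the pairs $(B,u)$ counting measure in $B$ and uniform probability in $u$. For each $\delta>0$, the variable $v(\delta)$ has density $|\det X|/(2\delta)^n$ on its range. By (5.3) and (5.6), the pairs with $v(\delta_0)\in\Omega\setminus\mathcal E$ have measure at least
$$e^{-o(n)}D^n\sqrt{n!}\,J.\tag{5.8}$$

Follow these pairs along the scales $\delta_j=(1-n^{-8})^j\delta_0$, as long as $\delta_j\ge\delta_*$. There are $O(n^9)$ scales. Suppose $j$ is the first index with $\rho(v(\delta_j),\delta_j)>C_0$. Then $j\ge1$ and $v(\delta_j)\in\mathcal E$. By (5.7) and the bound at the previous scale, the slab $|\ell_{v(\delta_j)}|\le\delta_j$ holds at most $3C_0\delta_jD$ vertices.

Change variables to $v(\delta_j)$ and use $|\det X|\le n^{n/2}$. The pairs that first fail at $j$ have measure at most
$$\operatorname{vol}(\mathcal E)\,(3C_0D/2)^n\,n^{n/2}.$$
Summed over $j$, this is negligible compared with (5.8).

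For every remaining pair, apply (5.7) at the last scale. The hyperplane spanned by $B$ then contains at most $2C_0n^7\exp(n^{1/4})\le\exp(2n^{1/4})$ vertices. By (5.3) and (5.7), one of its closed half-spaces contains at most $s$ vertices.

Let $\mathcal B$ be the family of all sound tuples with these two properties. It is invariant under reordering, and $|\mathcal B|\ge e^{-o(n)}D^n\sqrt{n!}\,J$.

**Step 5. Counting functions.** Reorder a tuple of $\mathcal B$ at random. Any other vertex on its hyperplane is an affine combination of more than $n^{0.8}$ of its members. The probability that this combination avoids the last $\lceil\sqrt n\rceil$ members is at most $\exp(-n^{0.3})$.

By a union bound, at least half of the orders have $|F_j|=j$ for all $j\le n-\lceil\sqrt n\rceil$. For these orders,
$$\prod_j|F_j|\le n!\,\exp(O(n^{3/4})).$$
Lemma 3.5 gives (5.1). This completes the proofs of Theorems 3.2 and 3.3. ∎

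## 6. Further Results

### 6.1. All Levels of Sparsity

**Theorem 6.1.** *If $s\le2^{n-1}$ and $s/n\to\infty$, then both $\log T(n,s)$ and $\log T^=(n,s)$ equal $(1+o(1))\,n\log(s/n)$.*

*Proof.* Complement variables to make the weights nonnegative. Each point of $A$ then has at most $\log_2s$ ones, so the entries of the Chow vector sum to at most $s\log_2s$. This gives $T(n,s)\le(Cs\log s/n)^n$, which suffices for $s>n^2$.

For $s\le n^2$, fix the set of the $\lceil\sqrt n\rceil$ lightest coordinates. A point of $A$ has at most four ones outside this set, since otherwise $|A|\ge\binom{\lceil\sqrt n\rceil}5>s$. Counting Chow vectors gives $T(n,s)\le(Cs/n)^n$.

For the lower bound, we may assume that $(\log s)/n$ converges. If the limit is positive, use Theorem 3.3, monotonicity and (2.1). Otherwise let $d=\lceil\log_2s\rceil=o(n)$ variables encode an integer $y\ge0$ in binary. Choose integers $0\le c_i\le s/(3n)$ for the other variables, and put $b=s-\sum_ic_i$. The set
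$$\Big\{y+\sum_i(b-c_i)x(i)<b\Big\}$$
has exactly $b+\sum_ic_i=s$ points and determines the $c_i$. Hence $T^=(n,s)\ge(s/3n)^{n-d}$. ∎

### 6.2. The Synapses of a Typical Sparse Neuron

**Corollary 6.2.** *In Theorem 3.3, let $\beta$ be the minimizer, and choose $A$ uniformly among the threshold sets with at most $s$ points. Then $A$ can be represented by weights whose empirical distribution converges weakly, in probability, to the density proportional to*
$$\frac{e^{-\beta H(q(\theta))}}{\cosh(\theta/2)}.$$

*Proof.* By Theorem 3.3, the sets contained in a facet form an exponentially small fraction. So we may restrict to the sets counted in Step 3 of Section 4.2. After normalization, the one-dimensional measure in (4.4) converges to the stated law conditioned on $[0,\infty)$.

Suppose the empirical mean of a bounded Lipschitz function differs from its limit by a fixed amount. By Hoeffding's inequality, this restriction improves (4.4) by a factor $e^{-cn}$, with $c$ independent of $\eta$. For small $\eta$, the lower bound in Theorem 3.3 shows that such sets are exponentially rare. Finally, complementing the variables at random preserves the law of $A$ and symmetrizes the signs. ∎

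At $h=2\log2-1$ the limit is the hyperbolic secant law.

### 6.3. VC Dimension

Baldi and Vershynin also ask for the VC dimension of the threshold sets with exactly $s\le2^{n-1}$ points. It lies between $\min(s,n)-1$ and $\min(s,n+1)$.

The upper bound is immediate. For the lower bound, the sets $\{0\}\cup\{e_i:i\in I\}$ are threshold sets in dimension $n-1$. Those with at most $s$ points shatter $\min(s,n)-1$ of the $e_i$, and each can be padded as in (2.1).

## 7. Conclusion and Open Problems

A neuron that fires on $s\gg n$ inputs holds about $\log_2(s/n)$ bits per synapse. For fixed and for exponentially small firing rates, we have determined this number up to an additive $o(1)$.

Three problems remain open.

1. The same precision is not established when $\log s=o(n)$, or when $p\to0$ subexponentially. There we have only Theorem 6.1.
2. For exactly $s$ points, our bounds leave a factor $e^{O(n)}$. In the setting of Theorem 3.3 we expect the lower bound in (2.1) to be sharp up to $e^{o(n)}$.
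3. The corresponding count for polynomial threshold functions, also proposed in [1], is not addressed here.

## Appendix A. Functions and Tuples

*Proof of Lemma 3.4.* Let $f=-1$ on $A$ and $f=1$ elsewhere. Put $\hat x=(1,x)$ and $o=(1,\frac12,\dots,\frac12)$. The vectors $f(x)\hat x$ generate a pointed, full-dimensional cone $K\subset\mathbb R^{n+1}$. Its dual consists of the affine functions $\ell$ with $f\ell\ge0$ on the cube.

Each such $\ell$ has $\ell(o)\ge0$, since $|A|<2^{n-1}$. If $\ell(o)=0$, symmetry shows that $\ell$ vanishes on at least a fraction $1-2p$ of the cube. By the Erdős–Littlewood–Offord inequality it then involves $O(1)$ variables. Apply this to a generic member of the dual face $\{\ell(o)=0\}$: the whole face involves $O(1)$ variables. So there are $n^{O(1)}$ possibilities for this face.

For each possibility, fix a vector $a$ on which all nonzero members of the face are positive. Choose $a$ outside all proper subspaces spanned by $o$ and vectors $\hat x$. Also fix an order on the vertices.

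The line $a+\mathbb Ro$ enters $K$ through a facet $K_n$ whose functional $\ell_n$ has $\ell_n(o)>0$. Start from the entry point. Given a point of a $j$-dimensional face $K_j$, let $x_j$ be the first vertex with $f(x_j)\hat x_j\in K_j$. Move in the direction $-f(x_j)\hat x_j$ until leaving $K_j$. This happens through a facet $K_{j-1}$ of $K_j$ that does not contain $f(x_j)\hat x_j$. At the end,
$$a=\alpha_0o+\sum_j\alpha_jf(x_j)\hat x_j,$$
where $\alpha_j>0$ for $j\ge1$ by the choice of $a$.

For $j<n$, choose $\ell_j$ to vanish on $K_j$ and be positive on $K_{j+1}\setminus K_j$. This proves part 2.

For part 1, the fixed order recovers the tuple from the unordered set. Expanding $a$ in the basis $o,\hat x_1,\dots,\hat x_n$ recovers the signs $f(x_j)$. These determine the side of $\operatorname{span}K_{j-1}$ on which $K_j$ lies, for every $j$. Together with $\ell_n(o)>0$, they determine $f$. ∎

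*Proof of Lemma 3.5.* Put $F_0=\emptyset$ and order the vertices at random. Call a flag $F_1\subset\dots\subset F_n$ *fresh* if, for each $j$, the first vertex of $F_j$ is not in $F_{j-1}$. This has probability $\prod_j|F_j\setminus F_{j-1}|/|F_j|$. A flag arises from $\prod_j|F_j\setminus F_{j-1}|$ tuples. So for some order, $\mathcal B$ yields at least $\sum_{\mathcal B}\prod_j|F_j|^{-1}$ fresh flags.

For such a flag $F$, choose affine functions $\ell_j$, $0\le j<n$, that vanish on $F_j$ and nowhere on $F_{j+1}\setminus F_j$. Let $\ell_n\le0$ define the small half-space. For $\varepsilon\in\{\pm1\}^n$ and small $\delta$, the threshold function
$$f_{F,\varepsilon}=\operatorname{sign}\Big(\ell_n+\sum_{j=1}^n\delta^{n+1-j}\varepsilon_j\ell_{j-1}\Big)$$
is negative on at most $s$ vertices.

Let $B(F)$ consist of the first vertices of the layers $F_j\setminus F_{j-1}$. It determines a fresh flag. Consider the matrix, indexed by these fresh flags, with entries
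$$M_{F,F'}=\sum_\varepsilon\varepsilon_1\cdots\varepsilon_n\prod_{x\in B(F')}f_{F,\varepsilon}(x).$$
An entry is nonzero exactly when $B(F')$ has one point in each layer of $F$. Order the flags by the sum of the positions of the vertices in $B(F)$. Then $M$ is triangular with nonzero diagonal.

By its definition, $M$ factors through a space with one coordinate for each threshold set of size at most $s$. Its rank is therefore at most $T(n,s)$. ∎

## Appendix B. Spans and Subset Sums

*Proof of Lemma 5.1.* Choose $j$ columns on which the rows $\tilde x_i$ are independent, in at most $n^j$ ways, and condition on them. They leave at most $2^j$ candidates $a\in\mathbb Q^j$ for the coefficient vector of a vector $\tilde y$. At least $n/2$ independent random columns $z\in\{0,1\}^j$ remain, and each must satisfy $\langle a,z\rangle\in\{0,1\}$.

We use a form of Halász's inequality [7, 6]. If a rational $d\times j$ matrix $Q$ has $L$ disjoint nonsingular $d\times d$ column blocks, then
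$$\sup_y\mathbb P\{Qz=y\}\le(C/\sqrt L)^d.\tag{B.1}$$
To see this, clear denominators and apply Fourier inversion on the torus. Hölder's inequality separates the blocks, and each block induces a measure-preserving map of the torus. The bound becomes the $d$th power of $\int_0^1|1-q+qe^{2\pi\mathrm i\xi}|^Ld\xi\le C/\sqrt L$.

For part 1, apply (B.1) with $d=1$ and $L=l$. Also, two nonzero coefficients produce at least three different sums, so each column passes with probability at most $1-c'$. A union bound completes part 1.

For part 2, fix $L$ with $2C/\sqrt L\le1/2$. Among the $Z$ actual coefficient vectors, take a maximal family whose matrix has $L$ disjoint nonsingular blocks. Let $d$ be its size, and let $a$ be another actual coefficient vector.

For each block, subtract from $a$ the combination of the family that agrees with $a$ on that block. If all $L$ residuals had at least $L$ nonzero entries outside the blocks, we could enlarge the family. So $a$ lies in one of at most $n^L$ subspaces of dimension at most $(L+1)d+L$. A subspace of dimension $e$ contains at most $2^e$ vectors $\tilde y$. Therefore
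$$Z\le n^L2^{(L+1)d+L}.$$

Thus $Z\ge r$ forces $d\ge c\log r$. By (B.1), such a family of size $d$ exists with probability at most $n^j2^{jd}2^{-dn/2}\le2^{-dn/3}$. Sum over $d$. ∎

*Proof of Lemma 5.2.*

**Step 1. Non-generic weights.** Take $\xi$ from a grid of spacing $1/n$ in $[1/R,2\Xi]$, which has $e^{o(n)}$ points. If $v$ is not generic, then for some grid point at least half of the coordinates satisfy $\sin^2(\xi w_i/2)\le4n^{-0.05}$. These $v$ have volume at most $n^{-cn}$.

**Step 2. Separating the high frequencies.** Cover the neighborhood of $\Omega$ by grid cubes of side $1/n$, of total volume at most $C^n$. Fix one cube, with center $v_0$ and weights $w_0$. Put $\mu=\mu_{\lambda w_0}$ and $\mathcal X=\{x:|\ell_{v_0}(x)|\le3\}$. Then $\mu(x)\asymp1/(D\sqrt n)$ on $\mathcal X$.

There are $O(n)$ dyadic values $\omega\in[\delta_*,1]$. It suffices to show for each of them that
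$$\mathbb E_\mu\varphi_\omega(\ell_v(x))\le C/\sqrt n$$
for all generic $v$ in the cube outside a set of relative volume $n^{-cn}$.

Write $\varphi_\omega=K_1+K_2$ using a fixed smooth frequency cutoff, rescaled to equal $1$ on $[-\Xi,\Xi]$ and vanish outside $[-2\Xi,2\Xi]$. By (5.2), the low-frequency part $K_1$ contributes at most $C/\sqrt n$. Also $K_2(u)=O(1/\Xi)$ for $|u|\ge2$, uniformly in $\omega\le1$. So it remains to bound
$$G(v)=\sum_{x\in\mathcal X}\mu(x)K_2(\ell_v(x)).$$

Let $v\sim N(v_0,n^{-2}I)$. On the cube, its density is at least $C^{-n}$ times the uniform density. Let $k=2\lfloor n^{0.8}/2\rfloor$. Since $n^{k/2}=e^{o(n)}$, Markov's inequality reduces the lemma to proving $\mathbb EG^k\le n^{-cn}$.

**Step 3. The moment bound.** By Fourier inversion, $\mathbb EG^k$ is at most the sum over $x_1,\dots,x_k\in\mathcal X$ of
$$\prod_i\mu(x_i)\int_{\min_i|\xi_i|\ge\Xi}\exp\Big(-\frac{\|\sum_i\xi_i\tilde x_i\|^2}{2n^2}-\frac{\omega^2\|\xi\|^2}2\Big)\,d\xi.$$

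Suppose some $\tilde x_i$ is outside the span of the others. Its distance from that span is at least $n^{-k/2}$, because Gram determinants are integers. Then $\|\sum_i\xi_i\tilde x_i\|\ge\sqrt\Xi$. These tuples contribute at most $e^{-\Xi/(2n^2)}(C/\omega)^k\le n^{-n}$.

In each other tuple choose a basis, of size $j<k$. There are at most $2^k$ choices of its positions. Integrating the basis frequencies first bounds the integral by $(Cn)^j(C/\omega)^{k-j}$. Given the basis, each remaining point ranges over a set of $\mu$-measure at most $CZ/D$. Since $\omega D\ge\exp(n^{1/4})$, the contribution is at most $e^{o(n)}$ times the expectation of
$$\big(Ze^{-n^{1/4}}\big)^{k-j}$$
over those bases that admit such a completion. There are three cases.

- If $Z>\exp(n^{1/4}/2)$, part 2 of Lemma 5.1 bounds the expectation by the sum of $r^{k-c'n}$ over $r>\exp(n^{1/4}/2)$. This is at most $n^{-n}$.
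- If $Z\le\exp(n^{1/4}/2)$ and $k-j\ge n^{0.77}$, the quantity is at most $\exp(-n^{1.02}/2)$.
- Otherwise the quantity is at most $1$, and $k-j<n^{0.77}$. Every basis vector lies in the span of the other members of the tuple, so it appears in the expansion of some non-basis vector. One expansion therefore has at least $j/(k-j)\ge n^{0.02}$ nonzero coefficients. By part 1 of Lemma 5.1, this has probability at most $n^{-cn}$.

Hence $\mathbb EG^k\le n^{-cn}$. ∎

## References

1. P. Baldi and R. Vershynin, *A theory of capacity and sparse neural encoding*, arXiv:2102.10148 (2021).
2. P. Baldi and R. Vershynin, *Polynomial threshold functions, hyperplane arrangements, and random tensors*, SIAM J. Math. Data Sci. 1 (2019).
3. I. Bárány and A. Pór, *On 0-1 polytopes with many facets*, Adv. Math. 161 (2001).
4. C. K. Chow, *On the characterization of threshold functions*, Proc. Symposium on Switching Circuit Theory and Logical Design (1961).
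5. T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electronic Computers 14 (1965).
6. A. Ferber, V. Jain and Y. Zhao, *On the number of Hadamard matrices via anti-concentration*, Combin. Probab. Comput. 31 (2022).
7. G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. 8 (1977).
8. A. Irmatov, *A lower bound of the number of threshold functions in terms of combinatorial flags on the Boolean cube*, arXiv:1811.10087 (2018).
9. J. Kahn, J. Komlós and E. Szemerédi, *On the probability that a random ±1-matrix is singular*, J. Amer. Math. Soc. 8 (1995).
10. A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory Ser. A 47 (1988).
11. B. A. Olshausen and D. J. Field, *Sparse coding of sensory inputs*, Curr. Opin. Neurobiol. 14 (2004).
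12. R. A. Servedio, *Every linear threshold function has a low-weight approximator*, Comput. Complexity 16 (2007).
13. K. Tikhomirov, *Singularity of random Bernoulli matrices*, Ann. of Math. 191 (2020).
14. X. Xie, *Boolean threshold functions, neuron capacity, and memory retrieval*, arXiv:2609.29756 (2026).
15. T. Zaslavsky, *Facing up to arrangements: face-count formulas for partitions of space by hyperplanes*, Mem. Amer. Math. Soc. 154 (1975).
16. Yu. A. Zuev, *Asymptotics of the logarithm of the number of threshold functions of the algebra of logic*, Soviet Math. Dokl. 39 (1989).
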